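# SHARP REGRET BOUNDS FOR APPROXIMATE POSTERIOR REPORTS

Claude

*Autonomous unpublished manuscript*

Andrews and Shapiro (2026) bound the regret of Bayesian agents who act on an approximate posterior by the value of a non-convex, infinite-dimensional program. For their default audience, they locate this value up to a factor of $4\omega^2-2$, where $\omega$ measures prior disagreement. We give a statistic, computed from a p-p plot, that determines the value up to a factor of 3 for every $\omega$. No statistic of its type achieves a smaller uniform factor. We also find the exact smallest and largest regret compatible with a given signed Kolmogorov distance, reduce the program to finitely many variables, and solve it under a monotone likelihood ratio. The results yield the order of the number of posterior draws needed to control regret, and have a dimension-free counterpart for vector parameters.

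KEYWORDS: Statistical communication, posterior regret, density ratio class, Kuiper metric.

## 1. INTRODUCTION

A PUBLISHED SUMMARY OF UNCERTAINTY is seldom an exact posterior, and its readers seldom share a prior. These two facts interact. A reader who attaches extra weight to some region of the parameter space also magnifies whatever error the summary makes there. An analyst deciding whether a summary is adequate needs to know which errors can be magnified, and by how much.

Andrews and Shapiro (2026, henceforth AS) provide a framework for this question. Each agent reweights the analyst's report by a density ratio lying between $\omega^{-1}$ and $\omega$, and then takes an action. The main theorem of AS shows that worst-case regret is the value of a program over pairs of losses and density ratios. Because the program is non-convex and infinite-dimensional, AS bound its value above and below. For their default audience, the bounds are multiples of the signed Kolmogorov (SK) distance between the report and the posterior, and differ by a factor of $4\omega^2-2$. At $\omega=4$, roughly the value in their running example, an SK distance of 0.01 places regret somewhere between 1 and 62 percent of the largest possible loss.

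In this paper, we replace that factor by an absolute constant. The SK distance is the largest error in the probability of an interval. We divide each such error by an explicit function of the interval's true and reported probabilities before taking the largest. Worst-case regret, as a share of the largest loss, lies between this statistic and three times this statistic, whatever the posterior, the report, and $\omega$. The constant 3 is optimal among all statistics that scan intervals one at a time.

We next ask how much can be learned from the SK distance itself. For each distance and each $\omega$, we find the smallest and largest possible regret in closed form. Both bounds of AS improve strictly when $\omega>1$, but for small distances a gap of order $\omega^2$ remains. A change of statistic is therefore necessary.

We then return to the program. We show that the worst case can be described by four intervals and two mixing weights, so that for a discrete posterior the regret can be compared exactly with a threshold in polynomial time. Under a monotone likelihood ratio, the program reduces to a convex problem in two scalars. The same reduction holds on any parameter space when losses and density ratios are restricted only by their bounds.

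The closest earlier work is AS, which builds on Andrews and Shapiro (2021), and we know of no sharper bounds for their problem. Lacoste-Julien, Huszár, and Ghahramani (2011), Watson and Holmes (2016), and Plummer (2026) assess approximate posteriors for a specified decision problem. Our main technical step bounds the effect of a common reweighting on the distance between two distributions. It is related to the Lipschitz stability results of Sprungk (2020), Garbuno-Inigo, Helin, Hoffmann, and Hosseini (2023), and Cvetković and Lie (2025). Those bounds have constants that depend on the weight function, whereas our factor of 3 does not.

Several ingredients are classical. The SK distance is the metric of Kuiper (1960). Weighting such distances goes back at least to Anderson and Darling (1952), and our weights resemble the relative deviations used in learning theory by Haussler (1992) and Li, Long, and Srinivasan (2001). Density ratio classes are due to DeRobertis and Hartigan (1981). What we add is the particular weighting that regret calls for, the equivalence between the resulting statistic and regret, and the optimal constants.

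Section 2 recalls the program and the existing bounds. Section 3 states the main theorem. Section 4 gives the best bounds based on the SK distance, and Section 5 gives the exact solutions. Section 6 treats simulated posteriors and vector parameters. One example accompanies the results, and all proofs are in the Appendix.

## 2. THE REGRET PROGRAM AND THE EXISTING BOUNDS

This section summarizes the parts of AS that we use. The data are held fixed throughout, so we drop them from the notation.

### 2.1. *The Audience's Worst-Case Regret*

An analyst updates a central prior $\pi^*$ to a central posterior $\mu$ on a target parameter $\theta\in\Theta$, and reports a distribution $\nu$. Write $\mu(f)=\int f\,d\mu$ and, for a positive function $w$, write $\mu_w(f)=\mu(wf)/\mu(w)$. An agent whose prior is proportional to $w\pi^*$ has true posterior $\mu_w$ but acts on $\nu_w$. Each action carries a loss $\ell:\Theta\to[0,\lambda]$. The agent's regret is the excess expected loss, under $\mu_w$, of an action that is optimal under $\nu_w$, with ties broken unfavorably.

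Let $\mathcal L$ collect the functions $\ell$ in the audience, and let $\mathcal W$ collect the density ratios $w$. Theorem 1 of AS states that every agent's regret is at most

$$
\bar R=\sup\big\{\mu_w(\ell_1-\ell_0):\ \ell_0,\ell_1\in\mathcal L,\ w\in\mathcal W,\ \nu_w(\ell_1-\ell_0)\le 0\big\},\tag{1}
$$

and that agents choosing between two members of $\mathcal L$ come arbitrarily close to this value.

### 2.2. *The Default Audience*

Unless we say otherwise, $\Theta=\mathbb R$ and $\mu,\nu$ are arbitrary Borel probability measures. The signed variation $V(f)$ is the larger of the total increase and the total decrease of $f$. For $\omega\ge1$, the *default audience* has

$$
\mathcal L=\{\ell:\ 0\le \ell\le\lambda,\ V(\ell)\le\lambda\},\qquad
\mathcal W_\omega=\{w:\ \omega^{-1}\le w\le\omega,\ V(w)\le\omega-\omega^{-1}\}.
$$

These classes contain all quasi-convex and quasi-concave functions with the stated ranges. We write $\bar R_\omega(\mu,\nu)$ for the corresponding value of (1), and set $\rho=\omega^2$.

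The SK distance is $d_{\rm SK}(\mu,\nu)=\sup_I|\mu(I)-\nu(I)|$, where $I$ ranges over all intervals. By Lemma 1 of AS, it also equals the supremum of $|\mu(f)-\nu(f)|$ over $0\le f\le1$ with $V(f)\le1$. Proposition 1 and Corollary 2 of AS give

$$
\lambda\, d_{\rm SK}(\mu,\nu)\ \le\ \bar R_\omega(\mu,\nu)\ \le\ (4\omega^2-2)\,\lambda\, d_{\rm SK}(\mu,\nu).\tag{2}
$$

EXAMPLE—Two Errors of Equal Size: Let $\lambda=1$ and $\omega=4$, and let the report $\nu$ be standard normal. We compare two posteriors. The *tilted* posterior has a CDF satisfying $F_\nu=F_\mu-\zeta F_\mu(1-F_\mu)$ with $\zeta=0.04$. The *censored* posterior is the law of $\max\{\theta,t\}$ for $\theta\sim\nu$, where $t$ is the first percentile of $\nu$. Both are at SK distance 0.01 from the report, so (2) gives the range $[0.01,0.62]$ for both.

REMARK 1: We treat $w$ as a density ratio up to scale. AS define it as an exact density ratio, so that $\pi^*(w)=1$, although their bounds make no use of this. Let $\bar R_\omega^{\pi^*}$ be the value of (1) with that requirement added. The Appendix shows that

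$$
\bar R_{\sqrt\omega}\le \bar R_\omega^{\pi^*}\le \bar R_\omega
\qquad\text{and}\qquad
\sup_{\pi^*}\bar R_\omega^{\pi^*}=\bar R_\omega,
$$

where the supremum is over central priors that dominate $\mu$ and $\nu$. Our upper bounds therefore hold under either convention. Our lower bounds concern $\bar R_\omega$, which under either convention is the smallest valid bound on regret that, like (2), does not require specifying the central prior.

## 3. A BOUND THAT IS UNIFORM IN PRIOR DISAGREEMENT

We first solve (1) when there are two states. We then show that two-state problems determine the value of the full program up to a factor of 3, and use this to construct a reporting procedure.

### 3.1. *A Relative Version of the SK Metric*

For $q,p\in[0,1]$, let

$$
\phi(q,p)=q\max\Big\{1-p,\frac p\rho\Big\}+(1-q)\max\Big\{p,\frac{1-p}\rho\Big\}.
$$

DEFINITION 1: The *relative SK discrepancy* of the report $\nu$ from the posterior $\mu$ is

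$$
d_\omega(\mu,\nu)=\sup_{I}\frac{|\mu(I)-\nu(I)|}{\phi(\mu(I),\nu(I))},
$$

where $I$ ranges over all intervals.

The pair $(\mu(I),\nu(I))$ gives the run and rise of a chord of the p-p plot, so $d_\omega$ uses the same plot as $d_{\rm SK}$. For an interval of small probability, $\phi(q,p)$ is of order $q+p+\omega^{-2}$. Errors are thus measured in relative terms down to probabilities of about $\omega^{-2}$, and in absolute terms below that.

LEMMA 1: *For any $\mu$ and $\nu$, we have $\bar R_\omega(\mu,\nu)\ge\lambda d_\omega(\mu,\nu)$. If both are concentrated on the same two points, and give probabilities $q$ and $p$ to the first, then $\bar R_\omega(\mu,\nu)=\lambda|q-p|/\phi(q,p)$.*

### 3.2. *Regret up to a Factor of Three*

An upper bound requires control of the distance between each agent's true and perceived posteriors.

PROPOSITION 1—Effect of Reweighting: *Let $d=d_{\rm SK}(\mu,\nu)$. For every $w\in\mathcal W_\omega$,*

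$$
d_{\rm SK}(\mu_w,\nu_w)\le\min\Big\{\frac{\rho d}{1+(\rho-1)d},\ \frac32\,d_\omega(\mu,\nu)\Big\}.
$$

This leads to our main result. Call $T_\omega$ an *interval statistic* if $T_\omega(\mu,\nu)=\sup_I\Psi_\omega(\mu(I),\nu(I))$ for some function $\Psi_\omega:[0,1]^2\to[0,\infty)$.

THEOREM 1—Uniform Bound on Regret: *For all $\omega\ge1$ and all $\mu$ and $\nu$,*

$$
\lambda\, d_\omega(\mu,\nu)\ \le\ \bar R_\omega(\mu,\nu)\ \le\ \min\{3,\,2\omega^2\}\,\lambda\, d_\omega(\mu,\nu).
$$

*Moreover, if interval statistics $T_\omega$ and a constant $c$ satisfy $\lambda T_\omega\le\bar R_\omega\le c\lambda T_\omega$ for all $\omega$, $\mu$, and $\nu$, then $c\ge3$.*

The factor in Theorem 1 is smaller than the one in (2) for every $\omega>1$, and stays bounded as disagreement grows. The constant 3 arises because one agent can be misled in three places at once. The report may overstate one rare event, understate another, and misallocate the remaining mass. The theorem says that no agent in the default audience can do worse than the sum of three such errors.

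EXAMPLE—Two Errors of Equal Size, Continued: For the tilted posterior, $0.02\le d_\omega\le0.0205$, so regret is at most 0.062. For the censored posterior, the interval $(-\infty,t)$ shows that regret is at least 0.16. The relative discrepancy separates two cases that the SK distance treats alike.

### 3.3. *Procedure Based on the Relative Discrepancy*

Suppose, as in AS, that agents place a value $\kappa$ on receiving a conventional report $\nu$, such as a normal distribution. Ideally, the analyst would keep the convention exactly when $\bar R_\omega(\mu,\nu)\le\kappa$.

---

**Procedure 1:** Choosing a report with the relative SK discrepancy.

- **Calculate** $d_\omega(\mu,\nu)$.
- **Set** $\tau=\kappa/(\lambda\min\{3,2\omega^2\})$.
- **Report** $\nu$ if $d_\omega(\mu,\nu)\le\tau$, and $\mu$ otherwise.

---

COROLLARY 1: *When Procedure 1 keeps the convention, no agent's regret exceeds $\kappa$. When it does not, the convention would give some agent regret above $\kappa/3$. If $\mu$ is supported on $N$ points, then $d_\omega(\mu,\nu)$ is a maximum over the $O(N^2)$ intervals whose endpoints are support points or infinite.*

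The corresponding guarantee in Corollary 3 of AS has $\kappa/(4\omega^2-2)$ in place of $\kappa/3$.

## 4. THE BEST BOUNDS IN TERMS OF THE SK METRIC

An analyst may still wish to know what the SK distance alone implies. To state the answer, let $k=1-1/\rho$ and

$$
M(d)=\max\Big\{\frac{1+d^2}2,\ m(d)\Big\},\qquad
m(d)=\begin{cases}1-k(1-d)&\text{if }k(2-d)\le1,\\[2pt] (1+kd)^2/(4k)&\text{otherwise.}\end{cases}
$$

THEOREM 2—Exact Range of Regret: *If $d_{\rm SK}(\mu,\nu)=d$, then*

$$
\frac{\lambda d}{M(d)}\ \le\ \bar R_\omega(\mu,\nu)\ \le\ \lambda\min\Big\{1,\ \frac{2\omega^2d}{1+(\omega^2-1)d}\Big\}.
$$

*Both bounds are attained for every $\omega\ge1$ and $d\in[0,1]$. For $0<d<1$, the upper bound is attained whenever $\nu$ is continuous and $\mu$ is obtained by censoring $\nu$ from below at its $d$-quantile.*

For $\omega>1$ and $0<d<1$, each bound is strictly tighter than its counterpart in (2). As $d\to0$, the two bounds behave like $\min\{\omega^2,2\}\lambda d$ and $2\omega^2\lambda d$. No rule based on the SK distance alone can therefore locate regret to within a factor smaller than $\max\{2,\omega^2\}$.

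EXAMPLE—Two Errors of Equal Size, Continued: Theorem 2 narrows the range from $[0.01,0.62]$ to approximately $[0.020,0.278]$. The censored posterior attains the upper end.

## 5. EXACT SOLUTIONS OF THE REGRET PROGRAM

This section evaluates (1) without any slack. We give a finite reduction that always applies, and a simpler formula that applies in two special cases.

### 5.1. *Reduction to Finitely Many Variables*

An *arc* is an interval or the complement of an interval, including $\emptyset$ and $\mathbb R$. For sets $A$ and $B$, let $s_A=2\cdot1_A-1$ and $w_B=\omega^{-1}+(\omega-\omega^{-1})1_B$.

THEOREM 3—Finite Reduction: *The value $\bar R_\omega(\mu,\nu)$ is the supremum of $\lambda\mu_w(g)$ subject to $\nu(wg)\le0$ over*

$$
g=\alpha s_{A_1}+(1-\alpha)s_{A_2},\qquad w=\beta w_{B_1}+(1-\beta)w_{B_2},\tag{3}
$$

*where $A_1,A_2,B_1,B_2$ are arcs and $\alpha,\beta\in[0,1]$. Suppose further that $\mu$ is supported on $N$ points, and that the probabilities of these points and of the gaps around them are given under $\mu$ and $\nu$. Then whether $\bar R_\omega(\mu,\nu)\le\kappa$ can be decided exactly in $O(N^8)$ arithmetic operations and comparisons.*

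Theorem 3 shows that the ideal rule of Section 3.3 can be implemented in polynomial time. The exponent is too large for routine use, for which Procedure 1 is better suited.

### 5.2. *Reduction to a Convex Problem in Two Scalars*

Let $f=d\mu/d(\mu+\nu)\in[0,1]$ and $\psi(x)=\max\{x,\rho x\}$. Define

$$
J(r,t)=\int\psi\big(|f-t(1-f)|-rf\big)\,d(\mu+\nu),\qquad
r^*=\inf\{r\ge0:\ J(r,t)\le0\text{ for some }t\ge0\}.
$$

Because $\psi$ is convex and increasing, $J$ is jointly convex.

THEOREM 4—Convex Formula: *(i) Let $\Theta$ be any measurable space. If $\mathcal L$ and $\mathcal W$ contain all measurable functions with values in $[0,\lambda]$ and $[\omega^{-1},\omega]$, respectively, then $\bar R=\lambda r^*$. (ii) If $\Theta=\mathbb R$ and $f$ has a monotone version, then $\bar R_\omega(\mu,\nu)=\lambda r^*$.*

The function $\psi$ reflects the known fact that upper expectations over a density ratio class are expectiles (see DeRobertis and Hartigan (1981) and Bellini, Klar, Müller, and Rosazza Gianin (2014)). The additional step is that, in these two cases, the loss and the prior can be merged into one function, which removes the non-convexity.

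EXAMPLE—Two Errors of Equal Size, Continued: The tilted posterior has a monotone likelihood ratio. Theorem 4 gives $\bar R_\omega=\zeta\omega/(\omega+\sqrt{1+\zeta^2})\approx0.032$. This stays below 0.04 for every $\omega$, while the upper bound in (2) diverges.

## 6. APPLICATION TO SIMULATED POSTERIORS AND VECTOR TARGETS

### 6.1. *The Number of Posterior Draws*

In practice, $\mu$ is often represented by the empirical distribution $\mu_N$ of $N$ independent draws.

PROPOSITION 2: *There are absolute constants $c,c'>0$ with the following properties. For any $\mu$, $\omega\ge1$, and $\varepsilon,\eta\in(0,1)$, if $N\ge c\,\omega^2\varepsilon^{-2}\log(2\omega/\eta)$, then with probability at least $1-\eta$,*

$$
\sup_\nu|d_\omega(\mu_N,\nu)-d_\omega(\mu,\nu)|\le\varepsilon
\qquad\text{and}\qquad
\bar R_\omega(\mu,\mu_N)\le3\lambda\varepsilon .
$$

*If $\mu$ is continuous, then $\liminf_{N\to\infty}\Pr\{\bar R_\omega(\mu,\mu_N)\ge c'\lambda\omega\sqrt{\log(2\omega)/N}\}\ge1/2$.*

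Reporting the draws thus carries regret of order $\lambda\omega\sqrt{\log(2\omega)/N}$. The required number of draws grows like $\omega^2\log\omega$, whereas a guarantee through (2) requires it to grow like $\omega^4$. Since the first inequality is uniform in $\nu$, the conventional report may itself be fitted to the draws. If $\mu$ is a bootstrap distribution standing in for the central posterior, the proposition covers the simulation error only.

### 6.2. *Vector Target Parameters*

The bounds in (2) require a scalar target. Now let $\Theta=\mathbb R^K$, and define

$$
d^{\rm cx}_\omega(\mu,\nu)=\sup_C\frac{|\mu(C)-\nu(C)|}{\max\{\phi(\mu(C),\nu(C)),\,\nu(C)\}},
$$

where $C$ ranges over convex Borel sets.

PROPOSITION 3: *Let $\mathcal L$ consist of all Borel functions into $[0,\lambda]$ that are quasi-convex or quasi-concave. Let $\mathcal W$ consist of all quasi-concave Borel functions into $[\omega^{-1},\omega]$. Then, for every $K$ and $\omega$,*

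$$
\lambda\, d^{\rm cx}_\omega(\mu,\nu)\le\bar R\le7\lambda\, d^{\rm cx}_\omega(\mu,\nu).
$$

For single-peaked density ratios, two-state problems therefore determine regret up to an absolute constant in any dimension. We do not claim that the constant 7 is optimal.

## APPENDIX: PROOFS

Throughout, $\sigma=\mu-\nu$. Let $\mathcal G=\{g:|g|\le1,\ V(g)\le2\}$. Since $V$ is a seminorm, $(\ell_1-\ell_0)/\lambda\in\mathcal G$ for losses in the default audience. Conversely, every $g\in\mathcal G$ arises from the losses $\lambda(1\pm g)/2$. Hence

$$
\bar R_\omega(\mu,\nu)=\lambda\sup\{\mu_w(g):\ g\in\mathcal G,\ w\in\mathcal W_\omega,\ \nu(wg)\le0\}.
$$

We call such pairs $(g,w)$ feasible. Rescaling $w$ changes neither the objective nor the sign of the constraint.

A *step function* is constant on each cell of a finite partition of $\mathbb R$ into intervals, with singletons allowed. If its values from left to right are $f_1,\dots,f_m$, and we set $f_{m+1}=f_1$, then

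$$
V(f)=\sum_{i=1}^m(f_{i+1}-f_i)_+ ,\tag{4}
$$

because the total decrease exceeds the total increase by $f_1-f_m$. We therefore arrange the cells on a cycle. A union of cells is an arc exactly when its cells are cyclically consecutive. The next lemma uses level-set arguments of the kind found in Müller (1997) and AS.

LEMMA 2:

*(a) If $V(f)<\infty$, then $f$ is a uniform limit of step functions that take only values of $f$ and have signed variation at most $V(f)$.*

*(b) A step function with minimum zero is a finite sum $\sum_jc_j1_{C_j}$, where $c_j>0$, $\sum_jc_j=V(f)$, and the $C_j$ are arcs formed from its cells.*

*(c) A step function with $0\le f\le1$ and $V(f)\le1$ is a convex combination of indicators of arcs formed from its cells.*

*(d) Let $w$ be a step function and $A\notin\{\emptyset,\mathbb R\}$ an arc. If $a=\min_Aw$ and $b=\min_{A^c}w$, then $V((w-a)1_A)\le V(w)+b-a$.*

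PROOF: (a) Let $T(x)$ be the total variation of $f$ on $(-\infty,x]$. It is bounded and nondecreasing, so the nonempty sets $\{j\varepsilon\le T<(j+1)\varepsilon\}$ form a finite partition into intervals. On each, replace $f$ by its value at one point. This changes $f$ by at most $\varepsilon$ and cannot increase $V$.

(b) For $s\ge0$, the set $\{f>s\}$ is a disjoint union of arcs, one for each $i$ with $f_i\le s<f_{i+1}$. Integrate over $s$ and apply (4).

(c) Let $a=\min f$, $b=\max f$, and $v=V(f)\ge b-a$. Apply (b) to $f-a$, and also to $b-f$, taking complements of the arcs in the second case. This gives two representations of $f$ as a constant plus a positive combination of arc indicators of total weight $v$. The constants are $a$ and $b-v$. Since $a\ge0$ and $b-v\le1-v$, the interval $[b-v,a]$ meets $[0,1-v]$. Some average of the two representations thus has constant $c\in[0,1-v]$. Give weight $c$ to $\mathbb R$ and weight $1-v-c$ to $\emptyset$.

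(d) Refine the partition so that $A$ is a union of cells. Let $w_1,\dots,w_l$ be the values of $w$ on $A$ in cyclic order, and let $U=\sum_{i<l}(w_{i+1}-w_i)_+$. By (4), $V((w-a)1_A)=w_1-a+U$. Between a cell of $A^c$ on which $w=b$ and the first cell of $A$, the increases of $w$ total at least $w_1-b$. Hence $V(w)\ge w_1-b+U$. *Q.E.D.*

LEMMA 3:

*(a) We have $\phi(1-q,1-p)=\phi(q,p)$ and $\max\{|q-p|,\,1/(1+\rho)\}\le\phi(q,p)\le1$. The function $\phi$ is nonincreasing in $\rho$ and 1-Lipschitz in $q$.*

*(b) We have $\phi(q,p)\le q-p+2p(1-q)+1/\rho\le q+p+1/\rho$.*

*(c) The maximum of $\phi(q,p)$ subject to $|q-p|=d$ is $M(d)$.*

*(d) For fixed $q$, the ratio $|q-p|/\phi(q,p)$ is nonincreasing in $p$ on $[0,q]$ and nondecreasing on $[q,1]$.*

PROOF: The inequalities $p/\rho>1-p$ and $(1-p)/\rho>p$ cannot both hold. Hence $\phi=\max\{\phi_1,\phi_2,\phi_3\}$, where

$$
\phi_1=(1-p)\big(1-k(1-q)\big),\qquad \phi_2=q(1-p)+p(1-q),\qquad \phi_3=p(1-kq).
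$$

Part (a) follows from the definition, since both maxima there lie in $[1/(1+\rho),1]$, and from $\phi_2\ge|q-p|$. Bounding each maximum by a sum gives $\phi\le\phi_2+1/\rho$, which yields (b).

For (c), symmetry lets us take $q=p+d$. Then $\phi_2=d+2p(1-d-p)$ has maximum $(1+d^2)/2$. With $s=1-p\in[d,1]$, we have $\phi_1=s(1+kd-ks)$. This is maximized at $s=1$ if $k(2-d)\le1$, and at $s=(1+kd)/(2k)\in[d,1]$ otherwise, with value $m(d)$. Finally, $\phi_3\le q(1+kd-kq)\le m(d)$.

For (d), each $\phi_i$ is affine in $p$ and positive for $0<p<1$. The derivative of $(p-q)/\phi_i(q,p)$ in $p$ is $\phi_i(q,q)/\phi_i(q,p)^2\ge0$. The ratio in (d) is continuous and equals $\min_i|q-p|/\phi_i$ on $(0,1)$, so it has the stated monotonicity. *Q.E.D.*

PROOF OF LEMMA 1: Fix an interval $I$, and let $q=\mu(I)$ and $p=\nu(I)$. Set

$$
w=\max\{1-p,\,p/\rho\}1_I+\max\{p,\,(1-p)/\rho\}1_{I^c},\qquad g=\pm(1_I-p)/w,\tag{5}
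$$

where the sign is that of $q-p$. The two values of $w$ are within a factor $\rho$ of each other, so dividing $w$ by their geometric mean places it in $\mathcal W_\omega$. The function $g$ satisfies $|g|\le1$ and is constant on $I$ and on $I^c$, so $g\in\mathcal G$. Since $\nu(wg)=0$ and $\mu_w(g)=|q-p|/\phi(q,p)$, the first claim follows.

Now suppose there are two points, and take a feasible pair. Mixing $g$ with the constant 1 weakly raises the objective, so we may assume $\nu(wg)=0$. The values of $wg$ at the two points are then $c(1-p)$ and $-cp$ for some real $c$. We have $w\ge|wg|$, and the two values of $w$ are within a factor $\rho$. Hence $\mu(w)\ge|c|\phi(q,p)$, and $\mu_w(g)=c(q-p)/\mu(w)\le|q-p|/\phi(q,p)$. *Q.E.D.*

PROOF OF PROPOSITION 1: Write $r=d_\omega(\mu,\nu)$. Since $\phi\le1$, we have $r\ge d$. The claim is trivial if $d=1$, so suppose $d<1$. By Lemma 2(a), we may take $w$ to be a step function. After rescaling, $\min w=1$, $\max w\le\rho$, and $V(w)\le\rho-1$. Arcs are closed under complements, so it suffices to bound $\Delta=\mu_w(A)-\nu_w(A)$ from above for each arc $A\notin\{\emptyset,\mathbb R\}$.

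*Step 1: Common estimates.* Let $a=\min_Aw$ and $b=\min_{A^c}w$, so that $\min\{a,b\}=1$ and $\max\{a,b\}\le\rho$. By Lemma 2(b) and (d), there are arcs $C_j,C_j'$ and positive weights $c_j,c_j'$ such that

$$
w1_A=a1_A+\sum_jc_j1_{C_j},\qquad w1_{A^c}=b1_{A^c}+\sum_jc_j'1_{C_j'},\tag{6}
$$

$$
S:=a+\sum_jc_j\le\rho-1+b,\qquad S':=b+\sum_jc_j'\le\rho-1+a .
$$

Set $p=\nu(A)$, $\bar q=\mu(A^c)$, $\delta=\sigma(A)$, and $n=p+\bar q=1-\delta\in[1-d,2]$. Further, set

$$
x=\nu(w1_A),\quad y=\mu(w1_{A^c}),\quad z=x+y>0,\quad P=\frac xz,\quad H=\Big(\frac Pa+\frac{1-P}b\Big)^{-1}.
$$

We claim that

$$
nH\le z\qquad\text{and}\qquad(1-P)S+PS'\le\rho H.\tag{7}
$$

The first inequality holds because $z/H=x/a+y/b\ge p+\bar q$. For the second, suppose $a=1$ and let $v=(1-P)(b-1)$. Then $(1-P)S+PS'\le\rho+v$, and $1/H=1-v/b\le1-v/\rho$. The product is at most $\rho-v^2/\rho\le\rho$. The case $b=1$ is symmetric.

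Next let $e_1=\sigma(w1_A)$, $e_2=-\sigma(w1_{A^c})$, and $e=(1-P)e_1+Pe_2$. Then $\mu(w)=z+e_1>0$ and $\nu(w)=z+e_2>0$. Jensen's inequality gives

$$
1-\Delta=\frac{y}{z+e_1}+\frac{x}{z+e_2}\ge\frac z{z+e},
\qquad\text{so}\qquad
\Delta\le\frac{e/z}{1+e/z}.\tag{8}
$$

The last expression is increasing in $e/z>-1$.

*Step 2: The first bound.* By (6), $e_1\le dS$ and $e_2\le dS'$. By (7), $e/z\le\rho d/n\le\rho d/(1-d)$. Substituting in (8) gives $\Delta\le\rho d/(1+(\rho-1)d)$.

*Step 3: The second bound.* If $\rho\le3/2$, Step 2 gives $\Delta\le\rho d\le3r/2$. If $r\ge2/3$, there is nothing to prove. Assume therefore that $\rho>3/2$ and $r<2/3$, and let $\tilde r=r/(1-r)$.

By Lemma 3(a), every arc $C$ satisfies $\sigma(C)\le r\phi(\mu(C),\nu(C))$. Applying Lemma 3(b) and rearranging gives

$$
\sigma(C)\le\tilde r\big(2\nu(C)\mu(C^c)+1/\rho\big).\tag{9}
$$

Applied to $C_j$ and to the complement of $C_j'$, this yields

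$$
\sigma(C_j)\le\tilde r\big(2\nu(C_j)+1/\rho\big),\qquad -\sigma(C_j')\le\tilde r\big(2\mu(C_j')+1/\rho\big).
$$

We also have $\delta\le\tilde r(2p\bar q/n+1/\rho)$. This is trivial if $\delta<0$, and otherwise follows from (9) because $n\le1$. Since $p\bar q/n=p-p^2/n=\bar q-\bar q^2/n$, inserting these bounds in (6) gives

$$
e_1\le\tilde r\Big(2x-\frac{2ap^2}n+\frac S\rho\Big),\qquad
e_2\le\tilde r\Big(2y-\frac{2b\bar q^2}n+\frac{S'}\rho\Big).
$$

By the Cauchy–Schwarz inequality, $(1-P)ap^2+Pb\bar q^2\ge P(1-P)n^2H$. Using (7), $P(1-P)\le1/4$, and $n\le2$, we obtain

$$
e\le\tilde r\big[P(1-P)(4z-2nH)+H\big]\le\tilde r\Big[z+\Big(1-\frac n2\Big)H\Big]\le\tilde r\,z\Big(\frac12+\frac1n\Big).
$$

By (8), it remains to show that $\tilde r(1/2+1/n)\le3r/(2-3r)$. Since $n=1-\delta$, this holds if $(3-\delta)(2-3r)\le6(1-r)(1-\delta)$, which simplifies to

$$
4\delta\le3r(1+\delta).
$$

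This is clear for $\delta\le0$. For $\delta>0$, use the monotonicity of $\phi$ in $\rho$ and Lemma 3(c) at $\rho=3/2$:

$$
\delta\le r\,\phi(p+\delta,p)\le r\max\Big\{\frac{1+\delta^2}2,\frac{2+\delta}3\Big\}\le\frac34\,r(1+\delta).
$$

Hence $\Delta\le3r/2$. *Q.E.D.*

PROOF OF THEOREM 1: The lower bound is in Lemma 1. For any feasible pair, Lemma 1 of AS applied to $(1+g)/2$ gives

$$
\mu_w(g)\le\mu_w(g)-\nu_w(g)\le2\,d_{\rm SK}(\mu_w,\nu_w).\tag{10}
$$

The upper bound follows from Proposition 1 and $d_{\rm SK}\le d_\omega$.

For optimality, apply $\lambda T_\omega\le\bar R_\omega$ to two-point distributions. Lemma 1 gives $\Psi_\omega(q,p)\le|q-p|/\phi(q,p)$, so $T_\omega\le d_\omega$ and $\bar R_\omega\le c\lambda d_\omega$. Now fix $\varepsilon\in(0,1)$ and let $u=\varepsilon/\rho$. On four ordered points, take

$$
\nu=\Big(u,\ \frac{1-u}2,\ \frac{1-u}2,\ 0\Big),\qquad
\mu=\Big(0,\ \frac{(1-u)(1-\varepsilon)}2,\ \frac{(1-u)(1+\varepsilon)}2,\ u\Big).
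$$

Consider the ratio in Definition 1 as $\rho\to\infty$. It tends to $\varepsilon$ for the first point alone, tends to $\varepsilon/(1+\varepsilon)$ for the last point alone, and is zero for these two together. Complements have the same ratios. For a set containing exactly one middle point, $p\to1/2$, $q\to(1\pm\varepsilon)/2$, and $\phi\to1/2$, so the ratio tends to $\varepsilon$. Hence $d_\omega(\mu,\nu)\to\varepsilon$.

Take a monotone $g$ with values $(-1,-1+2\varepsilon,1,1)$ and a quasi-convex $w$ with values $(\rho,1,1,\rho)$, extended as step functions. Then $g\in\mathcal G$, $w/\omega\in\mathcal W_\omega$, and $\nu(wg)=-u\varepsilon\le0$. Moreover,

$$
\mu_w(g)=\frac{(1-u)(2\varepsilon-\varepsilon^2)+\varepsilon}{1-u+\varepsilon}\ \longrightarrow\ \frac{\varepsilon(3-\varepsilon)}{1+\varepsilon}.
$$

Thus $c\ge(3-\varepsilon)/(1+\varepsilon)$ for every $\varepsilon\in(0,1)$, and so $c\ge3$. *Q.E.D.*

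PROOF OF COROLLARY 1: The first claim follows from Theorem 1. If $d_\omega>\tau$, then (5) provides an agent with regret above $\lambda\tau\ge\kappa/3$. For the last claim, consider intervals containing a given nonempty run of support points. They share a value of $\mu(I)$, so by Lemma 3(d) the ratio is greatest at the smallest or the largest of them. Among intervals containing no support point, it is greatest at an entire gap. *Q.E.D.*

PROOF OF THEOREM 2: The upper bound follows from (10), Proposition 1, and $\bar R_\omega\le\lambda$. By Lemmas 1 and 3(c), $\bar R_\omega\ge\lambda|\sigma(I)|/M(|\sigma(I)|)$ for every interval $I$. Since $M$ is continuous and positive, the lower bound follows. It is attained by the two-point distributions whose probabilities maximize $\phi$ in Lemma 3(c).

The two bounds coincide when $d\in\{0,1\}$. For $0<d<1$, let $\nu$ be continuous, choose $t$ with $\nu((-\infty,t])=d$, and let $\mu$ be the law of $\max\{\theta,t\}$ under $\nu$. Then $d_{\rm SK}(\mu,\nu)=d$. Take $w=w_{(-\infty,t]}$. Let $g$ equal $-1$ below $t$, equal 1 at $t$, and equal $c=\min\{1,\rho d/(1-d)\}$ above $t$. Then $g\in\mathcal G$ and $\omega\,\nu(wg)=c(1-d)-\rho d\le0$. Finally,

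$$
\mu_w(g)=\frac{\rho d+c(1-d)}{\rho d+1-d}=\min\Big\{1,\frac{2\rho d}{1+(\rho-1)d}\Big\}.
$$

*Q.E.D.*

PROOF OF THEOREM 3: Functions of the form (3) belong to $\mathcal G$ and $\mathcal W_\omega$. Conversely, take any feasible pair. Replacing $g$ by $(1-\varepsilon)g-\varepsilon$ makes the constraint strict at a cost of at most $2\varepsilon$. By Lemma 2(a), feasible pairs of step functions therefore approach the supremum. For such a pair, Lemma 2(c) writes $g$ as a finite mixture of functions $s_A$, and $w$ as a finite mixture of functions $w_B$.

We use an elementary case of the extreme-point argument of Dubins (1962). Given a mixture of finitely many points in the plane, some mixture of two of them has the same first coordinate and a weakly larger second coordinate. To find it, move vertically to the boundary of their convex hull. Apply this to the points $(\nu(ws_A),\mu(ws_A))$ to put $g$ in the form (3). With this new $g$ and $r=\mu_w(g)$, apply it to the points $(\nu(w_Bg),\mu(w_B(g-r)))$ to put $w$ in the form (3). Both steps preserve feasibility and weakly raise the objective.

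Suppose now that $\mu$ has $N$ support points. These points and the $N+1$ open gaps form a partition. Given a feasible pair of step functions, replace $(g,w)$ on each gap by its value at a point of the gap that minimizes $wg$. This leaves the objective unchanged, and raises neither $\nu(wg)$ nor either signed variation. The arcs in (3) may therefore be formed from these $2N+1$ cells, which leaves $O(N^8)$ quadruples of arcs.

For each quadruple, we must decide whether some $(\alpha,\beta)\in[0,1]^2$ satisfies $\nu(wg)\le0$ and $\mu(w(\lambda g-\kappa))>0$. These are quadratic inequalities, with coefficients available in constant time from cumulative probabilities. By Tarski–Seidenberg quantifier elimination, solvability is determined by the signs of a fixed finite list of polynomials in the coefficients. Each quadruple thus takes a bounded number of operations. *Q.E.D.*

PROOF OF THE CLAIMS IN REMARK 1: If $w\in\mathcal W_{\sqrt\omega}$, then $w/\pi^*(w)$ takes values in $[\omega^{-1},\omega]$ and has signed variation at most $\omega-1\le\omega-\omega^{-1}$. This gives the first inequality, and the second is immediate.

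For the equality, it suffices to consider $w$ of the form (3). A constant $w$ can be replaced by 1. If $w$ is not constant, then $\omega>1$, and we claim that some multiple of $w$ in $\mathcal W_\omega$ takes values on both sides of 1. If $\min w\ge1$, divide by a number slightly above $\min w$. If $\max w\le1$, then $B_1$ or $B_2$ is empty, since otherwise $\max w\ge(\omega+\omega^{-1})/2>1$. In that case $w$ is constant on an arc and on its complement, and we divide by the geometric mean of its two values. In all other cases, $w$ itself will do.

Mixing $(\mu+\nu)/2$, with positive weight, with a point mass where $w<1$ or where $w>1$ now yields a prior with $\pi^*(w)=1$. This prior dominates $\mu$ and $\nu$, and has posterior $\mu$ under the bounded likelihood $d\mu/d\pi^*$. *Q.E.D.*

PROOF OF THEOREM 4: Rescale density ratios to lie in $[1,\rho]$, and write $y_t=f-t(1-f)$. Suppose that $J(r,t)\le0$ with $t\ge0$. For any $|g|\le1$ with $\nu(wg)\le0$,

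$$
\mu(wg)-r\mu(w)\le\int w\,(gy_t-rf)\,d(\mu+\nu)\le J(r,t)\le0 .
$$

In both cases, the value of the program is therefore at most $\lambda r^*$.

Conversely, let the value be $\lambda r$, so that $0\le r\le1$. In case (i), let $\mathcal H$ be the set of measurable functions into $[-\rho,\rho]$. In case (ii), keep only those that are monotone in the same direction as $f$. In either case, $\mathcal H$ is convex. For $h\in\mathcal H$, set $w=\max\{1,|h|\}$ and $g=h/w$. This pair belongs to the relevant audience, since in case (ii) $g$ is monotone and $w$ is quasi-convex. Hence the concave functional

$$
Q(h)=\mu(h)-r\,\mu(\max\{1,|h|\})
$$

is nonpositive on $\{h\in\mathcal H:\nu(h)\le0\}$. The constraint holds strictly at $h=-1$. The Lagrange multiplier theorem for convex programs (Luenberger (1969, Section 8.3)) then provides $t\ge0$ such that $Q(h)-t\nu(h)\le0$ on all of $\mathcal H$.

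Let $h$ equal $\rho$, $1$, $-1$, and $-\rho$ on the sets $\{y_t>rf\}$, $\{0\le y_t\le rf\}$, $\{-rf\le y_t<0\}$, and $\{y_t<-rf\}$, respectively. Each of $y_t-rf$, $y_t$, and $y_t+rf$ is a nondecreasing function of $f$. So is $h$, and hence $h\in\mathcal H$. For this choice, $Q(h)-t\nu(h)=J(r,t)$. Thus $r^*\le r$. *Q.E.D.*

PROOF OF PROPOSITION 2: We use the following result of Li, Long, and Srinivasan (2001); see also Har-Peled and Sharir (2011, Section 2). There is an absolute constant $c_0$ such that, for a suitably measurable class of sets of VC dimension $v$, for $\alpha,\eta\in(0,1)$, and for $\gamma\in(0,1/2]$, a sample size $N\ge c_0\alpha^{-2}\gamma^{-1}(v\log(1/\gamma)+\log(1/\eta))$ ensures that, with probability at least $1-\eta$,

$$
|\mu_N(A)-\mu(A)|\le\alpha\big(\mu_N(A)+\mu(A)+\gamma\big)\quad\text{for all $A$ in the class.}
$$

Apply this to arcs, which have VC dimension 3, with $\gamma=1/(2\rho)$ and $\alpha=\varepsilon/20$.

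On this event, fix $\nu$ and an arc $A$. Write $q=\mu(A)$, $\hat q=\mu_N(A)$, $p=\nu(A)$, $\phi=\phi(q,p)$, and $\hat\phi=\phi(\hat q,p)$. Passing to the complement if necessary, assume $p\le1/2$. Then $\phi\ge q/2$ and $\phi\ge\gamma$, so $|\hat q-q|\le\alpha(|\hat q-q|+5\phi)$. It follows that $|\hat q-q|\le\varepsilon\phi/2$. By Lemma 3(a),

$$
\bigg|\frac{|\hat q-p|}{\hat\phi}-\frac{|q-p|}{\phi}\bigg|
\le\frac{|\hat q-q|}\phi+\frac{|\hat q-p|}{\hat\phi}\cdot\frac{|\hat\phi-\phi|}\phi\le\varepsilon .
$$

This proves the first inequality. Taking $\nu=\mu_N$ and applying Theorem 1 gives the second.

For the lower bound, let $m=\lfloor2\rho\rfloor\ge\max\{2,\rho\}$, and partition $\mathbb R$ into intervals $I_1,\dots,I_m$ of equal $\mu$-probability. By Lemma 3(b), $\phi(1/m,\mu_N(I_j))\le4/m+o_p(1)$. By the central limit theorem, the variables $\sqrt{Nm}\,(\mu_N(I_j)-1/m)$ converge jointly to $Z_j-\bar Z$, where the $Z_j$ are independent standard normals with average $\bar Z$. Hence $\sqrt N\,d_\omega(\mu,\mu_N)$ is bounded below by a sequence converging in distribution to

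$$
\frac{\sqrt m}4\max_j|Z_j-\bar Z|\ \ge\ \frac\omega8\Big(\max_jZ_j-\min_jZ_j\Big).
$$

The median of this range is positive for each $m\ge2$ and is asymptotic to $2\sqrt{2\log m}$. It is therefore at least an absolute multiple of $\sqrt{\log m}$. Since $m^2\ge2\omega$, Lemma 1 completes the proof. *Q.E.D.*

PROOF OF PROPOSITION 3: Fix a convex Borel set $C$, and let $q=\mu(C)$ and $p=\nu(C)$. If $p\le1/2$, use (5) with $C$ in place of $I$. The density ratio is weakly larger on $C$, and so is quasi-concave. If $p>1/2$, use $w=1$ and $g=\pm(1_C-p)/p$. In both cases, each of the losses $\lambda(1\pm g)/2$ is quasi-convex or quasi-concave. The regrets are $\lambda|q-p|/\phi(q,p)$ and $\lambda|q-p|/p$, respectively, which proves the lower bound.

For the upper bound, let $r=d_\omega^{\rm cx}(\mu,\nu)$. We may assume $r<1/7$, and we set $\tilde r=r/(1-r)$. By Lemma 3(a) and (b), every convex Borel set satisfies $|\sigma(C)|\le r$ and $|\sigma(C)|\le\tilde r(2\mu(C)+1/\rho)$.

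Rescale $w$ as $1+v$ with $0\le v\le\rho-1$. For convex $A$, we have $v1_A=\int_0^{\rho-1}1_{A\cap\{v>u\}}\,du$, and the sets in the integrand are convex. Hence $|\sigma(v1_A)|\le\tilde r(2\mu(v)+1)$, including when $A=\Theta$. It follows that

$$
|\sigma(ws_A)|\le2|\sigma(A)|+2|\sigma(v1_A)|+|\sigma(v)|\le\tilde r\big(5+6\mu(v)\big)\le6\tilde r\mu(w).
$$

A quasi-concave loss satisfies $\ell-\lambda/2=\frac12\int_0^\lambda s_{\{\ell>u\}}\,du$, so $|\sigma(w(\ell-\lambda/2))|\le3\lambda\tilde r\mu(w)$. The same bound holds for a quasi-convex loss, by considering $\lambda-\ell$. Whenever the constraint in (1) holds, we thus have

$$
\mu_w(\ell_1-\ell_0)\le\frac{\sigma(w(\ell_1-\ell_0))}{\mu(w)}\le6\lambda\tilde r\le7\lambda r.
$$

*Q.E.D.*

CALCULATIONS FOR THE EXAMPLE: For the censored posterior, the interval $(-\infty,t)$ has $q=0$ and $p=0.01$, and so has ratio $0.16/0.99$.

For the tilted posterior, $d\nu/d\mu=1+\zeta(2F_\mu-1)$. A set of $\mu$-probability $q$ therefore has $\nu$-probability $p=q+\xi q(1-q)$ for some $|\xi|\le\zeta$. Then $\phi\ge\phi_2=q(1-q)(2+\xi(1-2q))$, so $d_\omega\le\zeta/(2-\zeta)$. The half-line below the median has $q=0.5$ and $p=0.49$, and so has ratio 0.02.

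To apply Theorem 4, note that $J(r,t)=\int_0^1\psi(|1-t(1+\zeta(2u-1))|-r)\,du$. Let $a=t(1+\zeta)-1$ and $b=1-t(1-\zeta)$. When $a,b\ge r>0$, integration gives

$$
4t\zeta J(r,t)=\rho\big[(a-r)^2+(b-r)^2\big]-2r^2 .
$$

As $t$ varies, $(a,b)$ traces the line $(1-\zeta)a+(1+\zeta)b=2\zeta$. For $r<\zeta$, the bracket has minimum $2(\zeta-r)^2/(1+\zeta^2)$ on this line, attained at a point with $a,b>r$. At $r=\zeta\omega/(\omega+\sqrt{1+\zeta^2})$, the convex function $J(r,\cdot)$ thus has a local, and hence global, minimum of zero. Since $J$ is strictly decreasing in $r$, this value is $r^*$.

## REFERENCES

Anderson, Theodore W. and Donald A. Darling (1952), "Asymptotic Theory of Certain 'Goodness of Fit' Criteria Based on Stochastic Processes." *Annals of Mathematical Statistics*, 23 (2), 193–212.

Andrews, Isaiah and Jesse M. Shapiro (2021), "A Model of Scientific Communication." *Econometrica*, 89 (5), 2117–2142.

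Andrews, Isaiah and Jesse M. Shapiro (2026), "Communicating Scientific Uncertainty via Approximate Posteriors." *Econometrica*, 94.

Bellini, Fabio, Bernhard Klar, Alfred Müller, and Emanuela Rosazza Gianin (2014), "Generalized Quantiles as Risk Measures." *Insurance: Mathematics and Economics*, 54, 41–48.

Cvetković, Nada and Han Cheng Lie (2025), "Upper and Lower Bounds for Local Lipschitz Stability of Bayesian Posteriors." arXiv:2505.23541.

DeRobertis, Lorraine and John A. Hartigan (1981), "Bayesian Inference Using Intervals of Measures." *Annals of Statistics*, 9 (2), 235–244.

Dubins, Lester E. (1962), "On Extreme Points of Convex Sets." *Journal of Mathematical Analysis and Applications*, 5 (2), 237–244.

Garbuno-Inigo, Alfredo, Tapio Helin, Franca Hoffmann, and Bamdad Hosseini (2023), "Bayesian Posterior Perturbation Analysis With Integral Probability Metrics." arXiv:2303.01512.

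Har-Peled, Sariel and Micha Sharir (2011), "Relative $(p,\varepsilon)$-Approximations in Geometry." *Discrete and Computational Geometry*, 45 (3), 462–496.

Haussler, David (1992), "Decision Theoretic Generalizations of the PAC Model for Neural Net and Other Learning Applications." *Information and Computation*, 100 (1), 78–150.

Kuiper, Nicolaas H. (1960), "Tests Concerning Random Points on a Circle." *Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen, Series A*, 63, 38–47.

Lacoste-Julien, Simon, Ferenc Huszár, and Zoubin Ghahramani (2011), "Approximate Inference for the Loss-Calibrated Bayesian." In *Proceedings of the 14th International Conference on Artificial Intelligence and Statistics*, 416–424.

Li, Yi, Philip M. Long, and Aravind Srinivasan (2001), "Improved Bounds on the Sample Complexity of Learning." *Journal of Computer and System Sciences*, 62 (3), 516–527.

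Luenberger, David G. (1969), *Optimization by Vector Space Methods*. Wiley, New York.

Müller, Alfred (1997), "Integral Probability Metrics and Their Generating Classes of Functions." *Advances in Applied Probability*, 29 (2), 429–443.

Plummer, Sean (2026), "Decision-Sufficient Posterior Approximation." arXiv:2610.11038.

Sprungk, Björn (2020), "On the Local Lipschitz Stability of Bayesian Inverse Problems." *Inverse Problems*, 36 (5), 055015.

Watson, James and Chris Holmes (2016), "Approximate Models and Robust Decisions." *Statistical Science*, 31 (4), 465–489.
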